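# On the deterministic oracle complexity of $\epsilon$-solutions for robust fractional optimization problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many evaluations a deterministic algorithm needs to find an $\epsilon$-solution of a robust convex-concave fractional problem with $n$ variables, $m$ uncertain convex constraints, and $q$ uncertain parameters in each function. The sets are compact and convex, the functions are Lipschitz, and Slater's condition holds. One evaluation gives first-order information on one function at one point under one scenario. For $\epsilon\le 1/(100n^3q)$, and up to logarithmic factors, the answer is $m(n+q)$ if the data depend concavely on the uncertain parameters. It is $mnq$ if they depend quasiconcavely on them and $m\ge n$, although the two classes have the same single-scenario optimality and duality theorems. A lower bound of order $mn$ holds even without uncertainty. We also answer in the negative a question of Lee and Lee on $\epsilon$-weak duality, and we repair the dual problem concerned.

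**MSC:** Primary 90C32; 90C60; secondary 90C25; 90C46

**Keywords:** robust optimization; fractional programming; oracle complexity; cutting-plane method; quasiconcavity

## 1 Introduction

In robust fractional optimization one minimizes the worst value of an uncertain ratio, subject to constraints that must hold in every scenario.

Duality theory shows that, under suitable hypotheses, a single scenario certifies robust optimality [1–3]. Lee and Lee [4] obtained such certificates for $\epsilon$-solutions of robust fractional problems. These are existence theorems. The purpose of this paper is to determine what it costs to find an $\epsilon$-solution, and whether the existence of a single-scenario certificate is enough to make it cheap.

Explicitly given problems can often be reformulated [5]. Methods for general functions are developed in [6–9], with bounds that grow like a power of $1/\epsilon$. There are two standard ways to obtain a logarithmic dependence on $1/\epsilon$. Suppose that there are $n$ variables and $m$ constraints, each with $q$ uncertain parameters, and ignore logarithms.

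- One can run a cutting-plane method in the decision variable and compute the worst case of every constraint at every step. This nested method uses $mnq$ evaluations.
- For concave uncertainty, one can apply a cutting-plane method with accuracy certificates [10] to the saddle-point formulation in [9]. This uses $m(n+mq)$ evaluations.

Both bounds are cubic when $m=n=q$.

The closest work to our upper bound is that of Dong, Jiang, Lee, Padmanabhan and Ye [11]. They minimize a sum of convex functions by querying one term at a time, but do not treat inner maximizations. Fomin and Gasnikov [12] avoid accurate inner solves in saddle-point problems with one low-dimensional block.

The classical lower bounds [13, 14] concern a single function. The lower bounds for many functions in [15, 16] let the dimension grow with $1/\epsilon$, and the one in [11] does not prescribe the ambient dimension. We know of no earlier bound of order $mn$ for $m$ convex functions of the same $n$ variables.

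Consider the problem studied in [4]:

$$
\text{(RFP)}\qquad \min\ R(x):=\max_{(u,v)\in\mathcal U\times\mathcal V}\frac{f(x,u)}{g(x,v)}\quad\text{s.t. } h_i(x,w_i)\le0\ \ \forall w_i\in\mathcal W_i,\ i=1,\dots,m,\quad x\in C.
$$

Its feasible set is denoted by $A$ and its optimal value by $r^*$. An *$\epsilon$-solution* is a point $\bar x\in A$ with $R(\bar x)\le r^*+\epsilon$. We call $f,-g,h_1,\dots,h_m$ the *data functions*. Let $m,n,q\ge1$, $\kappa\ge1$ and $0<\sigma,\epsilon\le1$. We assume the following.

**(A1)** The sets $C\subseteq[-1,1]^n$ and $\mathcal U,\mathcal V,\mathcal W_i\subseteq[-1,1]^q$ are nonempty, compact and convex.

**(A2)** Each data function is convex in $x\in\mathbb R^n$. For $x\in C$, it is 1-Lipschitz in each of its two arguments, and $0\le f\le1$, $1/\kappa\le g\le1$, $|h_i|\le1$.

**(A3)** Some $x^0\in C$ satisfies $h_i(x^0,w_i)\le-\sigma$ for all $i$ and all $w_i\in\mathcal W_i$.

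In [4] the set $C$ is a cone; for complexity bounds it has to be bounded. An algorithm knows the sets and the numbers $\kappa,\sigma,\epsilon$. In one *call* it chooses a data function $\phi$, a point $x\in C$ and a scenario $w$ from the uncertainty set of $\phi$. It receives $\phi(x,w)$, a subgradient $\xi$ of $\phi(\cdot,w)$ at $x$, and a vector $\eta$, where $\|\xi\|,\|\eta\|\le1$. We distinguish two classes of problems.

In the *concave class*, each $\phi(x,\cdot)$ is concave and

$$\phi(x,w')\le\phi(x,w)+\langle\eta,w'-w\rangle\quad\text{for all scenarios }w'.\tag{1}$$

In the *quasiconcave class*, each $\phi(x,\cdot)$ is quasiconcave and, as in [17],

$$\phi(x,w')>\phi(x,w)\ \Longrightarrow\ \langle\eta,w'-w\rangle>0.\tag{2}$$

The second class contains the first. Let $N_{\rm c}$ and $N_{\rm qc}$ be the smallest worst-case numbers of calls with which a deterministic algorithm finds an $\epsilon$-solution in the respective class, whichever admissible answers it receives. Computation between calls is not counted. Put

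$$L:=\log\frac{2mnq\kappa}{\sigma\epsilon}.$$

**Main Theorem** *Assume (A1)–(A3). There are absolute constants $c_1,c_2>0$ such that*

$$N_{\rm c}\le c_2\,m(n+q)L,\qquad N_{\rm qc}\le c_2\,mnq\,L^2.$$

*If $\sigma\le1/5$ and $\epsilon\le1/(100n^3q)$, then*

$$N_{\rm c}\ge c_1\Big(mn+(n+mq)\log\frac1\epsilon\Big),\qquad N_{\rm qc}\ge c_1\,m\big(n+q\min\{m,n\}\big).$$

In this range $N_{\rm c}$ is determined up to a factor $O(L)$. It is determined up to a constant if $n\le q$ and $L=O(\log(1/\epsilon))$. For $m\ge n$, the nested method is optimal in the quasiconcave class up to a factor $O(L^2)$. In particular, when $m=n=q$, the complexity is quadratic under concavity and cubic under quasiconcavity, apart from logarithms. All our hard instances have $g\equiv1$, so the same conclusions hold for robust convex optimization.

In Section 3 we show that single-scenario certificates exist in both classes, and we prove the upper bounds. Section 4 contains the lower bounds. In Section 5 we give the corresponding duality theorem and answer the question in [4, Remark 4.1].

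## 2 Preliminaries

The norm $\|\cdot\|$ and the distance $\operatorname{dist}$ are Euclidean, $\operatorname{co}$ denotes the convex hull, and $s_+=\max\{s,0\}$. For $e\ge0$ we write $\partial_e$ for the $e$-subdifferential. For $y\in C$ we put $N_C^e(y)=\partial_e\delta_C(y)$, where $\delta_C$ is the indicator function of $C$. Besides the existence of Lagrange multipliers under Slater's condition, we use the following results.

**Proposition 2.1** [18] *A closed halfspace containing the centroid of a convex body contains at least a fraction $1/\mathrm e$ of its volume.*

**Proposition 2.2** [19] *Let $X,Y$ be nonempty compact convex sets. If $\phi$ is continuous on $X\times Y$, quasiconvex in $x$ and quasiconcave in $y$, then $\min_x\max_y\phi=\max_y\min_x\phi$.*

**Proposition 2.3** [20] *Let $\phi_1,\dots,\phi_k:\mathbb R^n\to\mathbb R$ be convex and let $y\in C$. Then $\partial_e(\sum_i\phi_i+\delta_C)(y)$ is the union of the sets $\sum_i\partial_{e_i}\phi_i(y)+N_C^{e_0}(y)$ over all $e_0,\dots,e_k\ge0$ with sum $e$.*

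We need the center-of-gravity method in the following form.

**Lemma 2.1** *Let $K$ be a nonempty compact convex set of dimension at most $D$, and let $0<\theta<1$. Suppose that, for any $p\in K$, we can request an affine function $Q$ with $Q(p)\ge0$, called a cut. Then at most $1+\lceil3D\log(1/\theta)\rceil$ requests yield cuts $Q_l$ with the following property. For every $p\in K$ there are $p'\in K$ and $l$ such that*

$$Q_l\big((1-\theta)p+\theta p'\big)\ge0.$$

*In particular, if all $|Q_l|\le\Gamma$ on $K$, then $\max_lQ_l\ge-2\theta\Gamma$ on $K$.*

*Proof* Let $K_l=\{p\in K\mid Q_1(p)<0,\dots,Q_l(p)<0\}$, and stop if $K_l$ is empty. Otherwise $K_l$ has positive volume in the affine hull of $K$, and we request the next cut at its centroid. If this cut is constant on $K$, then $K_{l+1}$ is empty. If not, Proposition 2.1 shows that the volume is multiplied by at most $1-1/\mathrm e<\mathrm e^{-1/3}$. The final set therefore has less volume than $(1-\theta)p+\theta K$ and cannot contain it. $\square$

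Next we apply the Charnes–Cooper–Schaible substitution [21]; see [5] for its use in robust problems. Let $k=m+2$, $\mathcal W_{m+1}=\mathcal U$, $\mathcal W_{m+2}=\mathcal V$, and

$$Z=\{z=(r,t,tx)\mid 0\le r\le3\kappa,\ 1\le t\le2\kappa,\ x\in C\}\subseteq\mathbb R^{n+2}.$$

This set is compact and convex. Write $r(z)$ for the first coordinate of $z$, and define

$$\varphi_i(z,w)=th_i(x,w)\ \ (i\le m),\qquad \varphi_{m+1}(z,u)=tf(x,u)-r,\qquad\varphi_{m+2}(z,v)=1-tg(x,v).$$

These functions are convex in $z$. We call $z\in Z$ *feasible* if $\varphi_i(z,w)\le0$ for all $i\le k$ and $w\in\mathcal W_i$. Put $B=10\kappa\sqrt{nq}$.

**Lemma 2.2** *Assume (A1)–(A3).*

(i) *One call gives $\varphi_i(z,w)$, a subgradient $\xi$ in $z$, and a vector $\eta$ satisfying (1) or (2) for $\varphi_i$, according to the class. The numbers $\|(1,z)\|$, $\|\xi\|$ and $|\varphi_i(z,w)+\langle\eta,w'-w\rangle|$, $w'\in\mathcal W_i$, are at most $B$. The function $\varphi_i$ is $B$-Lipschitz in $z$ and $2\kappa$-Lipschitz in $w$.*

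(ii) *If $z=(r,t,tx)$ is feasible, then $x\in A$ and $R(x)\le r$.*

(iii) *For $0\le s\le\sigma$ there is $z^s\in Z$ such that $\varphi_i(z^s,\cdot)\le-s$ for all $i$ and $r(z^s)\le r^*+3\kappa s/\sigma$.*

(iv) *Suppose that $r(z)+\sum_{i=1}^k\bar\lambda_i\varphi_i(z,\bar w_i)\ge\bar r$ on $Z$. Then, with $\bar u=\bar w_{m+1}$ and $\bar v=\bar w_{m+2}$,*

$$f(x,\bar u)-\bar r\,g(x,\bar v)+\sum_{i=1}^m\bar\lambda_ih_i(x,\bar w_i)\ge0\quad\text{for all }x\in C.\tag{3}$$

*Proof* (i) If $\xi_0$ is a subgradient of $\phi$ at $x$, then $(\phi(x)-\langle\xi_0,x\rangle,\xi_0)$ is a subgradient of $(t,y)\mapsto t\phi(y/t)$ at $(t,tx)$. The vector $\eta$ is multiplied by $t$. The three numbers are at most $5\kappa\sqrt n$, $4\sqrt n$ and $7\kappa\sqrt q$, respectively. The Lipschitz bounds follow from the bound on $\xi$ and from $t\le2\kappa$.

(ii) Clearly $x\in A$. Since $f\ge0$ and $tg\ge1$, we have $f/g\le tf\le r$.

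(iii) Let $x^*$ be optimal and $t^*=1/\min_vg(x^*,v)$. Then $(r^*,t^*,t^*x^*)$ is feasible. At $(3\kappa,2\kappa,2\kappa x^0)$ all the $\varphi_i$ are at most $-\sigma$. Combine these two points with weights $1-s/\sigma$ and $s/\sigma$.

(iv) Given $x\in C$, take $t=1/g(x,\bar v)$ and $r=tf(x,\bar u)$. Then $z\in Z$, and the terms with $i=m+1,m+2$ vanish. Divide by $t$. $\square$

## 3 $\epsilon$-Optimality theorem and upper bounds

Inequality (3) is the certificate of [4, Theorem 3.1]. We first observe that its existence does not require concavity.

**Theorem 3.1** ($\epsilon$-Optimality theorem) *Let (RFP) satisfy (A1)–(A3) and belong to the quasiconcave class. Let $\bar x\in A$ and $\bar r=R(\bar x)-\epsilon$. The following statements are equivalent:*

(i) *$\bar x$ is an $\epsilon$-solution of (RFP);*

(ii) *there are $\bar u\in\mathcal U$, $\bar v\in\mathcal V$, $\bar w_i\in\mathcal W_i$ and $\bar\lambda_i\ge0$ satisfying (3).*

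*Proof* [(ii) $\Rightarrow$ (i)] For $x\in A$, (3) gives $R(x)\ge f(x,\bar u)/g(x,\bar v)\ge\bar r$.

[(i) $\Rightarrow$ (ii)] Let $\ell<r^*$. By Lemma 2.2(ii), the system consisting of $z\in Z$, $r(z)\le\ell$ and the $k$ robust constraints is inconsistent. We replace the robust constraints by single scenarios, one at a time, and keep the system inconsistent.

At step $i$, let $Z'$ be the compact convex set defined by all the other current constraints. If $Z'$ is empty, any scenario will do. Otherwise $\min_{z\in Z'}\max_w\varphi_i(z,w)>0$, and Proposition 2.2 gives $w_i$ with $\varphi_i(\cdot,w_i)>0$ on $Z'$.

The problem $\min\{r(z)\mid z\in Z,\ \varphi_i(z,w_i)\le0\ \forall i\}$ now has value at least $\max\{\ell,0\}$, and $z^\sigma$ is a Slater point for it. Hence there are $\lambda_i\ge0$ with $r(z)+\sum_i\lambda_i\varphi_i(z,w_i)\ge\max\{\ell,0\}$ on $Z$. Taking $z=z^\sigma$ gives $\sum_i\lambda_i\le3\kappa/\sigma$. Let $\ell\uparrow r^*$ and pass to a convergent subsequence. Since $\bar r\le r^*$, Lemma 2.2(iv) gives (3). $\square$

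Now we treat the concave class. The method searches simultaneously for a point and for a dual certificate of the kind that appears in the robust Farkas lemma [4, Lemma 3.1]. Such a certificate assigns to each constraint a multiplier, a scenario and an affine function, and the affine functions sum to zero. At any trial point one of them is nonnegative. A single call to that constraint then cuts off either the point or the certificate.

The idea of querying one function per step also occurs in [11]. The final averaging is a variant of the accuracy certificates of [10], with different weights for different constraints.

**Theorem 3.2** (Upper bound, concave class) *Let (RFP) satisfy (A1)–(A3) and belong to the concave class. With $O(m(n+q)L)$ calls, a deterministic algorithm finds an $\epsilon$-solution $\bar x$, together with $\bar u,\bar v,\bar w_i$ and $\bar\lambda_i\ge0$ satisfying (3) for $\bar r=R(\bar x)-\epsilon$.*

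*Proof* Put

$$\delta=\frac{\sigma\epsilon}{100kB^3\kappa},\qquad\tau=6kB^3\delta,\qquad s=\tau+2\delta\le\frac{0.08\,\sigma\epsilon}{\kappa}.$$

*Step 1: the search.* Let $K$ be the compact convex set of all $p=(z,(a_i,\lambda_i,\zeta_i)_{i\le k})$ such that

$$z\in Z,\quad a_i\in\mathbb R^{n+3},\quad\|a_i\|\le\frac1\delta,\quad\sum_{i=1}^ka_i=0,\quad0\le\lambda_i\le\frac1\delta,\quad\zeta_i\in\lambda_i\mathcal W_i.$$

Its dimension is at most $n+2+k(n+q+4)$.

Given $p\in K$, choose $i$ with $\langle a_i,(1,z)\rangle\ge0$, and choose $w\in\mathcal W_i$ with $\zeta_i=\lambda_iw$. One call gives $\varphi=\varphi_i(z,w)$, $\xi$ and $\eta$. If $\varphi+\tau\ge0$, use the *primal cut*

$$P(z')=\varphi+\tau+\langle\xi,z'-z\rangle.$$

Otherwise use the *dual cut*

$$Q(p')=r(z')-r(z)+\langle a_i',(1,z)\rangle-\lambda_i'(\varphi+\tau)-\langle\eta,\zeta_i'-\lambda_i'w\rangle.$$

In either case the cut is affine in $p'$ and nonnegative at $p'=p$. By Lemma 2.2(i), its absolute value on $K$ is at most $\Gamma=4B^2/\delta$. Apply Lemma 2.1 with $\theta=\delta/(2\Gamma)$. After $O(m(n+q)L)$ calls,

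$$\text{at every point of }K\text{ some cut is at least }-\delta.\tag{4}$$

No further calls are made.

*Step 2: a feasible point.* A primal cut obtained from $(i,w)$ satisfies

$$P(z')+2\delta\le\varphi_i(z',w)+s\quad(z'\in Z).\tag{5}$$

Thus $P(z^\sigma)+2\delta\le-\sigma/2$. Let $z^\circ$ minimize $r(z)$ over the points of $Z$ at which all primal cuts are at most $-2\delta$, and put $r^\circ=r(z^\circ)$.

By (4), at every point of $K$ whose first component is $z^\circ$, some dual cut is at least $-\delta$. By Proposition 2.2, some convex combination $\sum_l\pi_lQ_l$ of the dual cuts is at least $-\delta$ at all these points.

Let $I_i$ index the dual cuts obtained from $\varphi_i$. Let $z_l,w_l,\eta_l$ be the data of cut $l$, and put

$$\bar z=\sum_l\pi_lz_l,\qquad\mu_i=\sum_{l\in I_i}\pi_l(1,z_l),\qquad U_i(w)=\sum_{l\in I_i}\pi_l\big(\varphi_i(z_l,w_l)+\tau+\langle\eta_l,w-w_l\rangle\big).$$

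Then, for all $a_i,\lambda_i$ allowed in $K$ and all $w_i'\in\mathcal W_i$,

$$r^\circ-r(\bar z)+\sum_i\langle a_i,\mu_i\rangle-\sum_i\lambda_iU_i(w_i')\ge-\delta.\tag{6}$$

Note that $r^\circ-r(\bar z)+\delta\le B$. We make three choices in (6), with all unspecified $a_i$ and $\lambda_i$ equal to zero. First take all of them zero. Next take $a_j=-a_i$ of length $1/\delta$ in the direction of $\mu_i-\mu_j$. Finally take one $\lambda_i=1/\delta$. We obtain

$$r(\bar z)\le r^\circ+\delta,\qquad\|\mu_i-\mu_j\|\le B\delta,\qquad U_i\le B\delta\ \text{ on }\mathcal W_i.\tag{7}$$

Since $\sum_i\mu_i=(1,\bar z)$, it follows that $\|\mu_i-(1,\bar z)/k\|\le B\delta$. Hence $\beta_i:=\sum_{l\in I_i}\pi_l$ satisfies $|\beta_i-1/k|\le B\delta$, and so $\beta_i\ge1/(2k)$. Write $\mu_i=\beta_i(1,\bar z_i)$, where $\bar z_i\in Z$. Then

$$\beta_i\|\bar z_i-\bar z\|=\|\mu_i-\beta_i(1,\bar z)\|\le B\delta+B^2\delta,$$

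which gives $\|\bar z_i-\bar z\|\le4kB^2\delta$. By (1) and convexity in $z$,

$$U_i(w)\ge\sum_{l\in I_i}\pi_l\big(\varphi_i(z_l,w)+\tau\big)\ge\beta_i\big(\varphi_i(\bar z_i,w)+\tau\big).$$

Therefore, for all $i$ and $w\in\mathcal W_i$,

$$\varphi_i(\bar z,w)\le-\tau+2kB\delta+4kB^3\delta\le0.$$

So $\bar z$ is feasible. By Lemma 2.2(ii) and (7), it determines $\bar x\in A$ with $R(\bar x)\le r^\circ+\delta$.

*Step 3: the certificate.* The problem defining $z^\circ$ has the Slater point $z^\sigma$. Hence there are multipliers $\nu_l\ge0$ for the primal cuts such that

$$r(z)+\sum_l\nu_l\big(P_l(z)+2\delta\big)\ge r^\circ\quad(z\in Z).$$

Taking $z=z^\sigma$ gives $\sum_l\nu_l\le6\kappa/\sigma$. Let $\bar\lambda_i$ be the sum of the $\nu_l$ over the primal cuts obtained from $\varphi_i$. Let $\bar w_i$ be the corresponding weighted mean of their scenarios, chosen arbitrarily if $\bar\lambda_i=0$. By (5) and concavity in the scenario,

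$$r(z)+\sum_i\bar\lambda_i\varphi_i(z,\bar w_i)\ge r^\circ-\frac{6\kappa s}{\sigma}\ge R(\bar x)-\delta-0.48\epsilon\ge R(\bar x)-\epsilon.$$

Lemma 2.2(iv) gives (3), and $\bar x$ is an $\epsilon$-solution by Theorem 3.1. $\square$

For completeness we record the bound for the standard nested method.

**Theorem 3.3** (Upper bound, quasiconcave class) *Under (A1)–(A3), $N_{\rm qc}=O(mnqL^2)$.*

*Proof* Put $\delta=\sigma\epsilon/(10\kappa)$. For fixed $z$ and $i$, apply Lemma 2.1 to $\mathcal W_i$, with the cuts $w'\mapsto-\langle\eta,w'-w\rangle$ and $\theta=\delta/B$. Take for $p$ a maximizer of $\varphi_i(z,\cdot)$. By (2) and Lipschitz continuity, the best queried scenario $w_i$ is within $\delta$ of the maximum. This takes $O(qL)$ calls.

Now apply Lemma 2.1 to $Z$. At a trial point $z$, compute such a $w_i$ for every $i$. If $\varphi_i(z,w_i)+\delta>0$ for some $i$, use the cut $\varphi_i(z,w_i)+\delta+\langle\xi,z'-z\rangle$. Otherwise $z$ is feasible, and we use the cut $r(z')-r(z)$.

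After $O(nL)$ trial points, some cut is at least $-\delta$ at $z^{3\delta}$. Cuts of the first kind are at most $-2\delta$ there. Hence some trial point that was found to be feasible has $r(z)\le r(z^{3\delta})+\delta\le r^*+\epsilon$. Return the point $x$ corresponding to the best such $z$. $\square$

## 4 Lower bounds

All instances in this section have $g\equiv1$, a numerator without uncertainty, and Slater margin at least $1/5$. They are therefore admissible whenever $\kappa\ge1$ and $\sigma\le1/5$.

We begin with a form of the classical resisting oracle [13, 14].

**Lemma 4.1** *Let $d,J\ge1$ be integers. One can answer up to $dJ$ successive queries in $[-1,1]^d$ by values and subgradients of a convex 1-Lipschitz function $\Psi:\mathbb R^d\to\mathbb R$, chosen at the end, so that $\Psi$ is positive at all queried points and*

$$-\tfrac1{32}\le\Psi\le\tfrac13\ \text{ on }[-1,1]^d,\qquad\min_{[-1,1]^d}\Psi\le-\tfrac16\,16^{-J}.$$

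*Proof* For sign vectors $s_1,\dots,s_J\in\{\pm1\}^d$, put $c_0=0$, $c_\ell=c_{\ell-1}+4^{-\ell}s_\ell$, and

$$\psi_\ell(w)=4^{-\ell}\big(\|w-c_\ell\|_\infty-\tfrac124^{-\ell}\big),\qquad\Psi=\max_{1\le\ell\le J}\psi_\ell.$$

For $\ell'>\ell$ we have $\|c_{\ell'}-c_\ell\|_\infty\le4^{-\ell}/3$. This gives the stated range of $\Psi$, and also $\Psi(c_J)\le-16^{-J}/6$.

We fix one sign for each query $w$. Let $\ell$ be the first level that has an unfixed sign. Among its unfixed coordinates choose $j$ maximizing $|w_j-c_{\ell-1,j}|$. Fix $s_{\ell,j}$ so that $|w_j-c_{\ell,j}|=|w_j-c_{\ell-1,j}|+4^{-\ell}$.

Whatever the remaining signs are, $D=\|w-c_\ell\|_\infty\ge4^{-\ell}$ is attained at a coordinate whose sign is fixed. Moreover, for $\ell'>\ell$,

$$\psi_{\ell'}(w)\le4^{-\ell-1}(D+4^{-\ell}/3)\le4^{-\ell}D/3<4^{-\ell}D/2\le\psi_\ell(w).$$

So the fixed signs determine $\Psi(w)>0$ and an affine piece of $\Psi$ that is active at $w$. We return its value and gradient. $\square$

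The next lemma is the main step. It allows us to enforce a decreasing sequence of subspaces by constraints that accept every point at which they have been tested. Only one new constraint is needed after each batch of $M/4$ tests, and the errors along the sequence add up rather than multiply.

**Lemma 4.2** *Let $M\ge1$ and $1\le T\le n/1200$ be integers. An opponent keeps $M$ lists of vectors in $\mathbb R^n$ of norm at most $\sqrt2$, all initially empty. In each of $T$ rounds the opponent appends at most $M/4$ vectors in total. In round $T$ the opponent also names a vector $z$ with $\|z\|\ge1$. Let $Y_a^t$ be list $a$ at the end of round $t$.*

*At the end of each round $t$ we can choose a subspace $N_t$ and a set $E_t$ of more than $M/4$ indices, after which any $a_t\in E_t$ may be picked, so that the sets*

$$S_t=\operatorname{co}\big(\{0\}\cup Y_{a_t}^t\big)+N_t$$

*have the following properties:*

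(i) *all the $S_t$ contain a common vector $(1,y^*)$ with $y^*\in\mathbb R^{n-1}$, $\|y^*\|\le1$;*

(ii) *$\operatorname{dist}(z,S_t)>n^{-3}$ for some $t$.*

*Proof* Put $\delta=n^{-3}$. We maintain a subspace $N$, initially $\mathbb R^n$. Let $\Pi$ be the orthogonal projector onto $N$ and let $P=I-\Pi$. The subspace $N_t$ and the projector $P_t$ are the values of $N$ and $P$ at the end of round $t$.

*Step 1: reducing the subspace.* Let $e_1$ be the first unit vector and $\nu=\dim N$. Choose an orthonormal basis $b_1,\dots,b_\nu$ of $N$ with $b_1$ parallel to $\Pi e_1$. A *reduction* replaces $N$ by $N\cap\gamma^\perp$, where

$$\gamma=\nu^{-1/2}\sum_{l=1}^\nu\pm b_l$$

for some choice of signs. It replaces $P$ by $P+\gamma\gamma^{\mathsf T}$, and it multiplies $\|\Pi e_1\|^2$ by $1-1/\nu$. Hence at all times

$$\|\Pi e_1\|^2=\frac{\dim N}{n}.\tag{8}$$

Suppose that the signs are independent and uniform. For $d\in\mathbb R^n$, the variable $X=\langle\gamma,d\rangle$ satisfies $\mathbb EX^2=\|\Pi d\|^2/\nu$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives

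$$\Pr\Big(\langle\gamma,d\rangle^2\ge\frac{\|\Pi d\|^2}{2n}\Big)\ge\frac1{12}.\tag{9}$$

*Step 2: a potential for pairs of lists.* For each of the $M^2$ ordered pairs $(a,b)$, let $Y=Y_{ab}$ be the matrix whose columns are the vectors of list $a$ followed by those of list $b$. Call the pair *good* if

$$\|Y\alpha\|^2\le4n^2\big(\delta^2\|\alpha\|^2+\|PY\alpha\|^2\big)\quad\text{for all }\alpha,\tag{10}$$

and *bad* otherwise. Put

$$\Phi_{ab}=\log\det(I+\delta^{-2}Y^{\mathsf T}Y)-\log\det(I+\delta^{-2}Y^{\mathsf T}PY),\qquad\Phi=\sum_{a,b}\Phi_{ab}.$$

A pair of empty lists is good and has $\Phi_{ab}=0$. We always have $\Phi\ge0$, and initially $\Phi=0$.

Appending a column to $Y$ multiplies the first determinant by at most $1+2\delta^{-2}\le(2n)^6$ and does not decrease the second. Each new vector adds $2M$ columns to the matrices $Y_{ab}$ in total. In one round the opponent therefore increases $\Phi$ by at most

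$$3M^2\log(2n).\tag{11}$$

Now consider a reduction, and write $G=I+\delta^{-2}Y^{\mathsf T}PY$. The reduction decreases $\Phi_{ab}$ by

$$\log\big(1+\delta^{-2}\gamma^{\mathsf T}YG^{-1}Y^{\mathsf T}\gamma\big)\ge0.$$

Suppose that the pair is bad, and let $\alpha$ violate (10). Put $d=Y\alpha$ and

$$\omega=\delta^2\|\alpha\|^2+\|Pd\|^2=\delta^2\alpha^{\mathsf T}G\alpha>0.$$

By the Cauchy–Schwarz inequality, the decrease is at least $\log(1+\langle\gamma,d\rangle^2/\omega)$. Also

$$\|\Pi d\|^2=\|d\|^2-\|Pd\|^2>(4n^2-1)\,\omega.$$

By (9), the decrease is at least $\log(2n)$ with probability at least $1/12$. Consequently, if at least $M^2/16$ pairs are bad, some reduction decreases $\Phi$ by at least

$$\frac{M^2}{192}\log(2n).\tag{12}$$

*Step 3: the strategy.* At the end of every round we perform reductions as in (12) until fewer than $M^2/16$ pairs are bad.

In round $T$ we precede these by one extra reduction, with signs chosen so that $\langle\gamma,z\rangle^2\ge\|\Pi z\|^2/n$. This is possible by the formula for $\mathbb EX^2$. Later reductions do not decrease $\|Pz\|$, so

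$$\|P_Tz\|^2\ge\|z\|^2/n\ge1/n.\tag{13}$$

By (11) and (12), the total number of reductions never exceeds $576T+1\le n/2$. By (8), the final vector $\Pi e_1/\|\Pi e_1\|^2$ has first coordinate $1$ and squared norm at most $2$. It lies in $N_T\subseteq N_t\subseteq S_t$ for all $t$. This proves (i).

Let $E_t$ consist of the indices $a$ satisfying three conditions:

1. Nothing was appended to list $a$ in round $t$.
2. At the end of round $t$, the pair $(a,b)$ is bad for at most $M/4$ indices $b$.
3. If $t>1$, the pair $(a_{t-1},a)$ was good at the end of round $t-1$.

The first condition excludes at most $M/4$ indices. The second excludes fewer than $M/4$, since fewer than $M^2/16$ pairs are bad. The third excludes at most $M/4$, since $a_{t-1}$ satisfied the second condition in round $t-1$. Thus $|E_t|>M/4$.

*Step 4: proof of (ii).* Suppose that $\operatorname{dist}(z,S_t)\le\delta$ for all $t$. Choose $v_t\in\operatorname{co}(\{0\}\cup Y_{a_t}^t)$ with $\|P_t(z-v_t)\|\le\delta$. By condition 1, $v_1=0$.

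Let $t>1$. By condition 1 again, $Y_{a_t}^t=Y_{a_t}^{t-1}$. Hence $v_{t-1}-v_t=Y\alpha$ with $\|\alpha\|^2\le2$, where $Y$ is the matrix of the pair $(a_{t-1},a_t)$ at the end of round $t-1$. Since $N_t\subseteq N_{t-1}$,

$$\|P_{t-1}(v_{t-1}-v_t)\|\le\|P_{t-1}(z-v_{t-1})\|+\|P_t(z-v_t)\|\le2\delta.$$

Condition 3 and (10) give $\|v_{t-1}-v_t\|^2\le24n^2\delta^2$. Thus $\|v_T\|\le5n(T-1)\delta$, and

$$\|P_Tz\|\le\delta+\|v_T\|\le5nT\delta<1/n.$$

This contradicts (13). $\square$

When we apply Lemma 4.2 we use the setting

$$x=(x_1,y),\qquad C=[0,1]\times\{y\in\mathbb R^{n-1}\mid\|y\|\le1\},\qquad f(x)=x_1.\tag{14}$$

We put $d_t(y)=\operatorname{dist}((1,y),S_t)$. This function is convex and 1-Lipschitz, and it is at most $\sqrt2$ for $\|y\|\le1$. It vanishes at $y^*$ and whenever $(1,y)\in Y_{a_t}^t$.

**Theorem 4.1** (Lower bound without uncertainty) *Let $n\ge1200$, $m\ge4$ and $\epsilon\le n^{-3}$. Consider problems in the setting (14) with $m$ convex constraints without uncertainty, satisfying (A2) and (A3) with $\sigma=1/2$. Every deterministic algorithm that finds an $\epsilon$-solution of all such problems makes, in the worst case, more than $\lfloor n/1200\rfloor\lfloor m/4\rfloor$ calls to the constraints.*

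*Proof* Suppose that this number of calls suffices. Apply Lemma 4.2 with $M=m$ and $T=\lfloor n/1200\rfloor$. A round consists of $\lfloor m/4\rfloor$ calls to the constraints; if the algorithm stops early, the remaining rounds are shorter or empty. A call to $h_i$ at $(x_1,y)$ appends $(1,y)$ to list $i$. The output $(\bar x_1,\bar y)$ supplies $z=(1,\bar y)$.

We answer calls according to

$$h_i(x)=\tfrac12\Big(\max_{t:\,a_t=i}d_t(y)-x_1\Big),$$

where the maximum is over the completed rounds and an empty maximum is $0$. A new term $d_t$ vanishes at all points where $h_{a_t}$ has been queried. Including it does not decrease $h_{a_t}$ anywhere and does not change it at those points. So all earlier values and subgradients remain valid.

In the final problem, (A2) holds, the point $(1,y^*)$ has Slater margin $1/2$, and $(0,y^*)$ is optimal. If the output were an $\epsilon$-solution, then $d_t(\bar y)\le\bar x_1\le\epsilon\le n^{-3}$ for all $t$. This contradicts Lemma 4.2(ii). $\square$

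**Theorem 4.2** (Lower bound, concave class) *If $\sigma\le1/5$ and $\epsilon\le1/(100n^3)$, then*

$$N_{\rm c}=\Omega\big(mn+(n+mq)\log(1/\epsilon)\big).$$

*Proof* Let $J$ be the largest integer with $16^{-J}/6>\epsilon$. Then $J\ge1$ and $J=\Omega(\log(1/\epsilon))$.

First take $C=[-1,1]^n$, $f=\frac12+\Psi$ and $h_i\equiv-1$, with $\Psi$ from Lemma 4.1. If an algorithm makes fewer than $nJ$ calls, treat its output as one more query. Then $\Psi$ is positive at the output, which is therefore not an $\epsilon$-solution. Hence $N_{\rm c}\ge nJ$.

Next use (14), let $\mathcal W_i=[-1,1]^q$, and put

$$h_i(x,w)=\tfrac12\big(\tfrac12-x_1-\Psi_i(w)_+\big).$$

Here the $\Psi_i$ are produced by $m$ separate copies of Lemma 4.1. After $qJ$ queries a copy is completely determined, and further queries to it are answered truthfully. The optimal value is $1/2$, so the output has $\bar x_1\le\frac12+\epsilon$.

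Suppose that some $h_i$ received at most $qJ$ calls. Replace $(\Psi_i)_+$ by $\Psi_i$ in that constraint. No answer changes, and points with $x_1=1$ still have Slater margin at least $15/64>1/5$. But feasibility now requires $x_1\ge\frac12+16^{-J}/6>\bar x_1$. Hence $N_{\rm c}\ge mqJ$.

If $n\ge1200$ and $m\ge4$, Theorem 4.1 gives $N_{\rm c}=\Omega(mn)$. Otherwise $mn\le1200(n+m)$, and the two preceding bounds suffice. $\square$

Now we show that one quasiconcave constraint can be as expensive as $q$ separate constraints. Here it is essential that Lemma 4.2 uses only one list per round and leaves many choices for that list.

**Theorem 4.3** (Lower bound, quasiconcave class) *If $\sigma\le1/5$ and $\epsilon\le1/(100n^3q)$, then*

$$N_{\rm qc}=\Omega\big(m(n+q\min\{m,n\})\big).$$

*Proof* Since $N_{\rm qc}\ge N_{\rm c}$, Theorem 4.2 gives the term $mn$. It also settles the cases $q=1$, $m<4$ and $n<1200$. In the remaining case put

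$$M=mq,\qquad T=\min\{\lfloor n/1200\rfloor,\lceil m/4\rceil\},\qquad\rho=\tfrac12n^{-3}.$$

We show that $T\lfloor M/4\rfloor$ calls do not suffice.

*Step 1: the construction.* Use (14), and let every $\mathcal W_i$ be the simplex $\{w\in\mathbb R_+^q\mid\sum_jw_j=1\}$. The constraints have the form $h_i=\frac12(H_i(y,w)-x_1)$. Initially every $H_i$ equals

$$H^0(y,w)=\epsilon\Big(\|y\|^2-\frac{\rho^2}4\max_jw_j\Big).$$

Index the lists of Lemma 4.2 by pairs $(i,j)$, and let a round consist of $\lfloor M/4\rfloor$ calls to the constraints. For a call to $h_i$ at $(x_1,y,w)$, let $j$ be the first index of a largest coordinate of $w$, and append $(1,y)$ to list $(i,j)$. As long as $H_i=H^0$, return the value, the gradient in $x$, and $\eta=-e_j$. The output $(\bar x_1,\bar y)$ supplies $z=(1,\bar y)$.

At the end of round $t$, pick $a_t=(i,j^*)\in E_t$ with an index $i$ that has not been picked before. This is possible because $(t-1)q<M/4$. Put

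$$\alpha(w)=\max_{j\ne j^*}w_j,\qquad\beta(w)=(w_{j^*}-\alpha(w))_+,\qquad\vartheta(y)=\big(1-d_t(y)^2/\rho^2\big)_+^2.$$

Replace $H_i$ permanently by

$$H(y,w)=\epsilon\Big(\|y\|^2-\frac{\rho^2}4\big(\alpha(w)+\vartheta(y)\beta(w)\big)\Big)+\big(d_t(y)-\rho\big)_+\Big(\frac1q-\alpha(w)\Big)_+.\tag{15}$$

Later calls to $h_i$ are answered according to (15).

*Step 2: the constraint is admissible.* The function

$$\|y\|^2-d_t(y)^2=\max_{v\in S_t}\big(2\langle(1,y),v\rangle-\|v\|^2\big)-1$$

is convex. The function $\chi(s)=s^2-\frac{\rho^2}4(1-s^2/\rho^2)_+^2$ has derivative $2s+s(1-s^2/\rho^2)_+$, which is nonnegative and nondecreasing for $s\ge0$. Thus

$$\|y\|^2-\frac{\rho^2}4\vartheta(y)=\big(\|y\|^2-d_t(y)^2\big)+\chi(d_t(y))$$

is convex. Since $0\le\beta\le1$, it follows that $H(\cdot,w)$ is convex.

Now fix $y$. If $d_t(y)\le\rho$, the last term of (15) vanishes. In this case $H(y,\cdot)$ is concave, because

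$$\alpha+\vartheta\beta=(1-\vartheta)\alpha+\vartheta\max_jw_j.$$

If $d_t(y)>\rho$, then $\vartheta(y)=0$, and $H(y,\cdot)$ is a strictly increasing function of the concave function $-\alpha$. In both cases $H(y,\cdot)$ is quasiconcave. A suitably scaled supergradient of $H(y,\cdot)$ or of $-\alpha$, respectively, satisfies (2).

For $\|y\|\le1$, both $H^0$ and $H$ take values in $[-1,1]$, are 1-Lipschitz in $y$, and are 2-Lipschitz in $w$. So (A2) holds.

*Step 3: the earlier answers remain valid.* Consider an earlier call to $h_i$ at $(x_1,y,w)$, recorded in list $(i,j)$.

If $j=j^*$, then $d_t(y)=0$, so $H(y,\cdot)=H^0(y,\cdot)$. The value and the vector $\eta$ remain valid. Since $H\ge H^0$ everywhere, the subgradient in $x$ remains valid too.

If $j\ne j^*$, then $\alpha(w)=w_j\ge1/q$ and $\beta(w)=0$. Hence $H(\cdot,w)=H^0(\cdot,w)$, so the value and the subgradient remain valid. To check (2), suppose that $\langle-e_j,w'-w\rangle\le0$. Then $\alpha(w')\ge w_j'\ge w_j=\alpha(w)\ge1/q$, and (15) gives $H(y,w')\le H(y,w)$.

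*Step 4: the output is not an $\epsilon$-solution.* In the final problem $H_i(y^*,\cdot)\le\epsilon$ for all $i$. Hence $(1,y^*)$ has Slater margin at least $1/5$, and $r^*\le\epsilon$. An $\epsilon$-solution therefore has $\bar x_1\le2\epsilon$.

By Lemma 4.2(ii), $d_t(\bar y)>2\rho$ for some $t$. With $a_t=(i,j^*)$, formula (15) gives

$$H_i(\bar y,e_{j^*})>\rho/q\ge2\epsilon.$$

So the output is infeasible or has $\bar x_1>2\epsilon$. $\square$

Theorems 3.2, 3.3, 4.2 and 4.3 prove the Main Theorem.

**Remark 4.1** In the construction (15), every $h_i(x,\cdot)$ is a strictly increasing transform of a concave function. In particular, every local worst case is a global one. By Theorem 3.1, the instance also has a single-scenario certificate. So the extra cost comes neither from spurious local maxima nor from a duality gap.

**Remark 4.2** The instances of Theorem 4.1 have no uncertainty. The bound $\Omega(mn)$ therefore also applies when a call returns, in addition, an exact worst-case scenario for the chosen constraint.

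**Remark 4.3** The constructions in Theorems 4.1 and 4.3 adapt to the algorithm, and we make no claim about randomized algorithms. Our bounds on $N_{\rm qc}$ do not match when $m$ is much smaller than $n$ and $q$ is large. The correct order in that range is left open.

## 5 $\epsilon$-Duality theorem

Lee and Lee [4] prove $\epsilon$-weak duality for a dual problem that uses subdifferentials of the worst-case numerator and denominator. In [4, Remark 4.1] they ask whether it also holds for the dual problem built from their single-scenario conditions [4, Theorem 3.3].

The variables of that problem are $y\in C$, a scenario $(u,v,w)$, and nonnegative numbers $r,\lambda_i,\epsilon_0^1,\epsilon_0^2,\epsilon_1,\dots,\epsilon_{m+1}$. Put $e=\epsilon_0^1+\epsilon_0^2+\sum_{i=1}^{m+1}\epsilon_i$. One maximizes $r$ subject to

$$0\in\partial_{\epsilon_0^1}f(\cdot,u)(y)+\partial_{\epsilon_0^2}(-rg(\cdot,v))(y)+\sum_{i=1}^m\partial_{\epsilon_i}(\lambda_ih_i(\cdot,w_i))(y)+N_C^{\epsilon_{m+1}}(y)\tag{16}$$

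and

$$\max_{u'}f(y,u')-r\min_{v'}g(y,v')\ge\epsilon\min_{v'}g(y,v'),\qquad e-\epsilon\min_{v'}g(y,v')\le\sum_{i=1}^m\lambda_ih_i(y,w_i).\tag{17}$$

Example 5.1 below shows that the answer is negative. The scenario in (16) need not be nearly worst at $y$, and (17) does not detect this. We therefore replace (17) by a single inequality:

$$\text{(SD)}\qquad\max\ r\quad\text{s.t. (16) and }\ e\le f(y,u)-rg(y,v)+\sum_{i=1}^m\lambda_ih_i(y,w_i).$$

**Theorem 5.1** (Weak and $\epsilon$-strong duality theorem) *Let (RFP) satisfy (A1)–(A3) and belong to the quasiconcave class.*

(i) *For every $x\in A$ and every feasible point of (SD), $R(x)\ge r$.*

(ii) *Let $\bar x$ be an $\epsilon$-solution of (RFP) with $\bar r=R(\bar x)-\epsilon\ge0$. Then (SD) has a feasible point with $y=\bar x$ and $r=\bar r$, and its value is within $\epsilon$ of the optimal value of (SD).*

*Proof* Put $\Lambda(x)=f(x,u)-rg(x,v)+\sum_i\lambda_ih_i(x,w_i)$.

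(i) Adding the inequalities that define the sets in (16) gives $\Lambda(x)\ge\Lambda(y)-e\ge0$ on $C$. For $x\in A$ this yields $R(x)\ge r$.

(ii) Take the scenario and multipliers from Theorem 3.1, and let $r=\bar r$. Then $\Lambda\ge0$ on $C$. With $e=\Lambda(\bar x)$, this says that $0\in\partial_e(\Lambda+\delta_C)(\bar x)$. Proposition 2.3 gives (16). By (i), every feasible value of (SD) is at most $R(\bar x)=\bar r+\epsilon$. $\square$

In the concave class, the algorithm of Theorem 3.2 returns such a scenario and such multipliers together with $\bar x$. Finally we give the counterexample, in the original setting of [4].

**Example 5.1** Let $\epsilon\ge0$ and $b>2\epsilon$. Take

$$C=\mathbb R_+,\qquad\mathcal U=[0,1],\qquad f(x,u)=ux,\qquad g\equiv1,\qquad h_1(x)=x-b.$$

All data are affine in each argument. The cone in the constraint qualification of [4] is polyhedral, hence closed and convex. We have $A=[0,b]$, $R(x)=x$ and $r^*=0$.

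Choose $y=b$, $u=0$, $\lambda_1=0$, $r=b-\epsilon$ and $e=0$. Then (16) holds, since each set in it contains $0$. The first inequality in (17) holds with equality, and the second reads $-\epsilon\le0$. However,

$$R(0)=0<b-2\epsilon=r-\epsilon.$$

Thus $\epsilon$-weak duality fails for (16)–(17), by an amount that can be arbitrarily large. The same choice satisfies conditions (12)–(14) of [4] at $\bar x=b$, which is not an $\epsilon$-solution. So the implication (ii) $\Rightarrow$ (i) of [4, Theorem 3.3] also fails as stated. By the proof of Theorem 5.1(i), it becomes valid when condition (14) there is replaced by the inequality in (SD).
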